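# FadeCoPS: Efficient Experience Sharing with Order-Optimal Context Length for Bayesian Agents Pretrained on Task Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen large language model (LLM) agent often improves when its own successful trials are placed in its prompt. We study how many model calls it takes to find a good prompt. We model the LLM as the Bayes predictor of a corpus whose contexts mix latent skills through a Dirichlet process of concentration $\alpha$ and contain a fraction $\gamma$ of unrelated trials. Suppose that the good skills have prior mass $e^{-R}$ and that the zero-shot model covers them with $\chi^2$-coefficient $C$. For fixed $\alpha>0$ and $\gamma\in(0,1/2]$, we prove that storing successes and forgetting them at random comes within $\epsilon$ of the success rate the model would have if it were certain of a good skill. The rule keeps $k=O(C(R+\log(C/\epsilon))/\epsilon^2)$ experiences in context and uses $O(Ck/\epsilon^2)$ rollouts, for every skill prior and every horizon.

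When $R\gg\log(C/\epsilon)$, this context length is the worst-case computational threshold. Below a constant multiple of $CR/\epsilon^2$, every algorithm with sampling access to the model needs $e^{\Omega(R)}$ calls, although good prompts of length $O(R/\epsilon)$ exist. With single-task pretraining ($\alpha=0$), $e^{\Omega(R)}$ calls can be necessary at every context length.

## 1 Introduction

Experience-assisted agents adapt to an environment without changing their weights. They store past trials and show some of them to the model when a new task arrives (Yang et al., 2024; Monea et al., 2024; Sarukkai et al., 2025). Very simple selection rules work well. CoPS (Yang et al., 2024) samples past successes with weights based on similarity. In three of its six reported configurations the similarity coefficient is zero, so the sampling is uniform.

The theory of CoPS concerns a different, idealized procedure. It assumes a decoder that knows the law of an entire task-matched context up to a constant factor, and it maximizes exactly over a family of retrieval distributions. The cost of finding good experiences is left open, and this cost may be large. If good skills have prior mass $e^{-R}$, trying skills at random takes about $e^R$ attempts. Keeping successes is no obvious remedy, because the first successes come from mediocre skills and prompt the model to repeat those skills. This leads to the following question:

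> *When can an agent find, with few calls to a frozen model, the experiences that bring out the model's best skill?*

We answer it for Bayesian in-context learners with Dirichlet process priors. The answer depends on the length of the prompt and on whether pretraining contexts mix tasks. Our contributions are as follows.

- We analyze FadeCoPS, a variant of the uniform rule of CoPS in which stored successes expire at random. If pretraining contexts mix tasks and include a fixed fraction of unrelated trials, FadeCoPS competes with any set of skills of mass $e^{-R}$ that the zero-shot model covers. The number of rollouts is **linear in $R$** (Theorem 4.3). The rule uses no decoder, embedding or token probabilities. A prediction error of at most $\delta$ on each prompt costs $O(\sqrt{C\delta})$ and does not accumulate.

- We show that its context length is optimal up to a constant factor when $R\gg\log(C/\epsilon)$. With a sufficiently small constant fraction of that length, every algorithm that samples from the model needs exponentially many calls on some instance (Theorem 4.5). Many-shot prompts can therefore be necessary for efficient search even when much shorter prompts would perform as well.

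- We show that mixing and forgetting both matter. After single-task pretraining, selection is exponentially hard in the worst case at every context length (Theorem 4.6). Without forgetting, the uniform rule can need $e^{\Omega(1/\epsilon)}$ experiences (Proposition 4.7).

The table gives the worst-case number of rollouts for an exact Bayes predictor. Here $\alpha$ and $\gamma\in(0,1/2]$ are fixed, $C\ge512$, $\epsilon\le1/12$, and $R$ is at least a large multiple of $\log(C/\epsilon)$. An $\epsilon$-optimal prompt exists in all four cells.

| Experiences in the prompt | Single-task pretraining, $\alpha=0$ | Cross-task pretraining, $\alpha>0$ |
|---|---|---|
| $R/\epsilon\lesssim k\lesssim CR/\epsilon^2$ | $e^{\Omega(R)}$ | $e^{\Omega(R)}$ |
| $k\gtrsim CR/\epsilon^2$ | $e^{\Omega(R)}$ | $O(Ck/\epsilon^2)$, by FadeCoPS |

**Notations** We write $[d]=\{1,\dots,d\}$ and $\chi^2(P,Q)=\sum P^2/Q-1$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{Ent}_Q(f)=\mathbb E_Q[f\log f]-\mathbb E_Qf\log\mathbb E_Qf$. For a multiset $S$, the multiplicity of $\tau$ is $S(\tau)$, the size is $|S|$, and $S!=\prod_\tau S(\tau)!$. Adding one copy of $\tau$ gives $S+\tau$. Sums and products over $\tau\in S$ count multiplicity.

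## 2 Related Work

### 2.1 LLM-powered Agents

Yang et al. (2024) and Sarukkai et al. (2025) reuse successful trajectories across tasks. Monea et al. (2024) find that in-context bandit learning benefits from discarding failures and randomly subsampling the successes. FadeCoPS is close to these heuristics, and our contribution is its analysis. The bounds of Yang et al. (2024) use a different pretraining model and comparator, and involve a $\chi^2$-divergence between laws of whole contexts. Our coefficient $C$ concerns one trial.

### 2.2 In-context Demonstrations Selection

We adopt the Bayesian view of in-context learning (Xie et al., 2022). Wolf et al. (2024) show that a rare component of a mixture can be elicited by a short prompt under a distinguishability condition. Proposition 4.4 is an existence statement of this kind, included for comparison. Genewein et al. (2025) study which behaviors prompting can reach. Wenliang et al. (2025) show experimentally that optimal prompts are hard to identify and depend on the pretraining distribution. Baker et al. (2026) steer a model by optimizing its latent posterior. To our knowledge, a context-length threshold for efficient selection has not been established before.

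### 2.3 Theory of Agents

Lin et al. (2023) and Yu et al. (2026) analyze transformers trained to carry out reinforcement learning algorithms. Our model is trained only to predict the actions of fixed policies. Štrupl et al. (2022), Russo (2026) and Brun and Sun (2026) study reward weighting and success conditioning as updates of the policy itself. In our setting, only a bounded prompt can change.

Our proof builds on three earlier ideas. First, learning from one's own samples is a Gibbs sampler (Griffiths and Kalish, 2007), and exchangeable breeding with selection is reversible (Lember and Watkins, 2019). The latter work includes Dirichlet priors and studies the equilibrium law. Second, Liu et al. (2024) show that a chain can optimize before it mixes, because its entropy production soon becomes small. They also transfer this property to a latent-variable chain through a log-Sobolev inequality, as we do in Lemma A.3. Third, a maximum likelihood mixture cannot be improved by adding an atom (Lindsay, 1983). Lemma A.4 proves a Bayesian counterpart and turns small entropy production into a bound on global suboptimality.

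## 3 Methodology

### 3.1 Preliminary

Each trial starts from an initial state, which describes the task and is drawn independently from a fixed distribution. The agent takes at most $H$ actions, receives observations, and obtains a reward in $\{0,1\}$. An *experience* $\tau$ is the complete record of a trial, and $r(\tau)$ is its reward. The set $\mathcal X$ of experiences is finite but may be arbitrarily large, so no task need ever repeat. Let $\mathcal X_+$ be the set of successes.

A *prompt* is a finite multiset $S$ of experiences, shown in uniformly random order. Running the LLM for one trial with prompt $S$ is a *rollout*. The law of the resulting experience is denoted by $\hat L(\cdot\mid S)$.

### 3.2 Proposed Method

> **Algorithm 1** FadeCoPS
>
> **Require:** LLM $\hat L$, memory size $k\ge2$, number of trials $T$.
>
> 1. Set $S\leftarrow\emptyset$.
> 2. For $i=1,\dots,T$:
>    - Draw $E_i\sim\mathrm{Exp}(1)$. Delete each element of $S$ independently with probability $1-e^{-2E_i/k}$.
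>    - Receive a new task and obtain $\tau_i\sim\hat L(\cdot\mid S)$.
>    - If $r(\tau_i)=1$ and $|S|<k$, set $S\leftarrow S+\tau_i$.

**Memory Bank** The memory holds only the agent's own successes, each for about $k/2$ trials. The variables $E_i$ allow an exact embedding in continuous time.

**Cross-Task Experience Sharing** The whole memory serves as the prompt for the next task. The algorithm does not compare tasks or estimate values.

## 4 Theoretical Framework of Experience-Assisted Agents

### 4.1 LLM Pretraining

Each pretraining task has a policy, which we call a *skill*. Skills $\theta$ have an arbitrary prior $\pi$ on a standard Borel space $\Theta$. Let $P_\theta$ be the law of an experience when skill $\theta$ acts in the agent's environment. For a distribution $G$ on skills, put
$$P_G=\int P_\theta\,G(d\theta),\qquad V(G)=P_G(\mathcal X_+).$$
We write $V(\theta)$ when $G$ is a point mass. The zero-shot law is $P_\pi$, and we discard experiences to which it gives probability zero.

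To generate a pretraining context, first draw
$$G=\gamma\pi+(1-\gamma)G',\qquad G'\sim\mathrm{DP}(\alpha,\pi).\tag{1}$$
Each trial in the context then uses an independent skill from $G$. We denote the law of $G$ by $\Pi$. By the stick-breaking construction of the Dirichlet process (Sethuraman, 1994),
$$G'\overset{d}{=}B\delta_\theta+(1-B)G',\tag{2}$$
where on the right $B\sim\mathrm{Beta}(1,\alpha)$, $\theta\sim\pi$ and $G'$ are independent.

For $\alpha=0$ we set $G'=\delta_\theta$ with $\theta\sim\pi$, and call this *single-task pretraining*. For $\alpha>0$, several tasks recur within a context, and we call this *cross-task pretraining*. In both cases $\gamma\in[0,1)$ is the fraction of trials unrelated to the rest of their context.

The Bayes predictor is
$$L(S)=\mathbb E_{G\sim\Pi}\prod_{\tau\in S}P_G(\tau),\qquad L(\tau\mid S)=\frac{L(S+\tau)}{L(S)}=\mathbb E[P_G(\tau)\mid S].\tag{3}$$
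The probabilities of initial states, observations and rewards do not depend on the skill, so they cancel from the posterior. The predictor thus needs no knowledge of the agent's environment or reward. Sampling its actions one at a time produces the law $L(\cdot\mid S)$. We write $V(S)=L(\mathcal X_+\mid S)$.

A model certain that $G'=\delta_\theta$ acts according to $\bar P_\theta=\gamma P_\pi+(1-\gamma)P_\theta$, with success rate $\bar V(\theta)=\bar P_\theta(\mathcal X_+)$. No prompt achieves more than $\sup_\theta\bar V(\theta)$.

**Definition 4.1.** A set $\Theta^*\subseteq\Theta$ is an *$(R,C)$-target* if $\pi(\Theta^*)\ge e^{-R}$ and $1+\chi^2(P_\theta,P_\pi)\le C$ for all $\theta\in\Theta^*$. Its value is $V^*=\inf_{\theta\in\Theta^*}\bar V(\theta)$.

The two parameters can be very different. If each task has four possible answers and the zero-shot model guesses uniformly, then $C=4$ is valid however rare the good skills are.

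**Assumption 4.2.** For every prompt $S$ of at most $k$ successes, $\mathrm{KL}(\hat L(\cdot\mid S)\,\|\,L(\cdot\mid S))\le\delta$.

### 4.2 Guarantee under Cross-Task Pretraining

**Theorem 4.3.** *Let $\alpha>0$, let Assumption 4.2 hold, and let $\Theta^*$ be any $(R,C)$-target. Suppose that one of the following holds.*

*(a) $\gamma>0$. In this case set $\kappa=C/\gamma$.*

*(b) $\gamma=0$, $\alpha\ge2C$, and $P_\theta\le CP_\pi$ for all $\theta\in\Theta$. In this case set $\kappa=2C(1+k/\alpha)$.*

*Then, with $\Lambda=R+1+\log(k/\min\{\alpha,1\})$, Algorithm 1 satisfies*
$$V^*-\frac1T\,\mathbb E\sum_{i=1}^Tr(\tau_i)\le6\sqrt{\kappa\Big(\frac{2\Lambda}{k}+\frac{k}{2T}+\delta\Big)}+\frac{8\alpha}{k}.$$

*Proof.* See Appendix A.1.

The same bound holds for the expected success rate of the prompt used in a uniformly random trial. We note four consequences.

- For fixed $\alpha,\gamma>0$ and $\delta=0$, error $\epsilon$ is reached with
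$$k=O\Big(\frac{C(R+\log(C/\epsilon))}{\epsilon^2}\Big),\qquad T=O\Big(\frac{Ck}{\epsilon^2}\Big).$$
The horizon and the numbers of states, actions and skills enter only through $R$ and $C$.

- Very little mixing is needed. Replacing $\alpha=1$ by $\alpha=e^{-R}$ only replaces $R$ by $2R$ in $\Lambda$.

- Unrelated trials can be replaced by more mixing. In case (b) with $\delta=0$, taking $\alpha$ of order $C\Lambda/\epsilon^2$, $k$ of order $\alpha/\epsilon$ and $T$ of order $C^2\Lambda/\epsilon^6$ gives error $\epsilon$ against the undiluted value $\inf_{\theta\in\Theta^*}V(\theta)$.

- In case (a), the model error $\delta$ is multiplied by neither $k$ nor $T$.

The proof treats the memory as a Markov chain. With an exact model and no memory cap, the equilibrium law of the latent $G$ is proportional to $e^{kV(G)/2}\Pi(dG)$, which solves a KL-regularized reward maximization problem. We do not show that the chain reaches this equilibrium. We show that, at a typical time, the memory resembles a fresh sample of successes from the mixture $G$ that the model infers from it. If a target skill were much better than $G$, such a sample would be much better explained by adding that skill to $G$. By (2), the Bayes predictor has already considered this explanation, at a prior cost of about $R$ nats. This limits the gap.

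### 4.3 Limits of Experience Selection

Good prompts exist at lengths well below those used in Theorem 4.3.

**Proposition 4.4.** *For every $\alpha\ge0$, every $(R,C)$-target and every $k\ge1$, some prompt $S$ of fewer than $k$ successes satisfies $V(S)\ge V^*-(R+\alpha(1+\log k))/k$.*

*Proof.* See Appendix A.2.

Our lower bounds use horizon $H=1$ and the exact predictor $L$. A *$q$-call selector* is a randomized algorithm that knows $\alpha$, $\gamma$ and the environment, including the reward, but does not know the skills. It makes $q-1$ adaptive calls. In each call it submits a prompt and a state, and receives an action sampled from the model. Its prompts may contain any experiences, including repeated, failed or invented ones. It then outputs a prompt $\hat S$, which we count as the $q$-th call. FadeCoPS, returning the prompt of a random trial, is a $(T+1)$-call selector.

**Theorem 4.5.** *Let $\alpha\ge0$, $\gamma\in[0,1/2]$, $C\ge4$, $R\ge3$ and $\epsilon\in(0,1/12]$. Suppose that*
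$$k\le\frac{CR}{5000\,\epsilon^2},\qquad q\le\frac{e^{R/6}}{6(k+1)}.$$
*For every $q$-call selector whose prompts have at most $k$ experiences, there is an instance with an $(R,C)$-target on which $V^*-\mathbb EV(\hat S)>\epsilon$.*

*Proof.* See Appendix A.3.

For fixed $\alpha>0$ and $\gamma\in(0,1/2]$, and for $R\gg\log(C/\epsilon)$, Theorems 4.3 and 4.5 place the transition from exponential to polynomial cost at $k=\Theta(CR/\epsilon^2)$. At $\alpha=0$ there is no such transition.

**Theorem 4.6.** *Let $\alpha=0$, $\gamma\in[0,1/2]$ and $1\le q\le e^{R/96}/2000$. For every $q$-call selector, with prompts of any length, there is an instance with an $(R,512)$-target on which $V^*-\mathbb EV(\hat S)\ge1/8$.*

*Proof.* See Appendix A.4.

For comparison, take $\gamma=1/2$, keep the same environment and skill prior, and change only $\alpha$ from $0$ to $1$. FadeCoPS then reaches any fixed accuracy in $O(R)$ trials.

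Finally, consider the rule without forgetting. For each trial it draws $k$ experiences uniformly with replacement from all past successes, using the empty prompt until the first success.

**Proposition 4.7.** *Let $\gamma=0$, $\alpha>0$, $k\ge1$ and $\epsilon\in(0,1/2)$. There is an instance with a $(\log2,2)$-target, and with $P_\theta\le2P_\pi$ for all $\theta$, on which the following holds. For every $1\le j\le e^{1/(2\epsilon)-1}$, the rule without forgetting has expected suboptimality at least $\epsilon/4$ in the trial after its $j$-th success.*

*Proof.* See Appendix A.5.

## 5 Conclusion, Limitation and Future Work

For Bayesian agents pretrained on Dirichlet process mixtures with a fixed fraction of unrelated trials, we identified the order of the context length at which rare, covered skills can be elicited efficiently. Storing successes and forgetting them at random attains this threshold. Single-task pretraining can make the same skills exponentially hard to reach.

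These results have several limitations. Assumption 4.2 concerns prompts that may be rare in pretraining, so it is stronger than a bound on the average pretraining loss. Some condition of this kind is needed. On contexts of length $k$, the corpora with $\alpha=0$ and $\alpha=e^{-R}$ are within total variation $e^{-R}(1+\log k)$, yet their predictors fall on opposite sides of our separation. We count model calls, and do not count the cost of computing the Bayes predictor. The lower bounds are worst-case and assume sampling access, so they do not cover access to weights or exact probabilities. We have not tested whether trained LLMs follow (1).

It remains open whether the $\epsilon^{-4}$ dependence of the number of trials can be improved at the optimal context length. Other directions are retrieval that depends on the current task, and pretraining in which the initial state carries information about the skill.

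## Appendix A Additional Details in Section 4

### A.1 Proof of Theorem 4.3

Put $n=k/2$ and $\Psi(u,v)=u\log(u/v)-u+v\ge0$, with $\Psi(0,v)=v$. Since $\alpha>0$, we have $P_G(\tau)>0$ almost surely for every $\tau\in\mathcal X$. Hence $L(S)>0$ for every $S$. We use the following form of the Poisson log-Sobolev inequality.

**Lemma A.1** (Wu, 2000). *Let $Q$ be the law of a multiset on a finite set whose multiplicities are independent Poisson variables with means $\lambda_\tau$. For every bounded $f>0$,*
$$\mathrm{Ent}_Q(f)\le\mathbb E_{S\sim Q}\sum_\tau\lambda_\tau\Psi(f(S+\tau),f(S)).$$

The inequality also holds for $f\ge0$ whose support is finite and closed under deletion. To see this, apply it to $f+\eta$ and let $\eta\downarrow0$.

The next lemma shows that the model retains coverage of the target.

**Lemma A.2.** *For $\theta\in\Theta^*$ and $|S|\le k$, we have $\mathbb E[1+\chi^2(\bar P_\theta,P_G)\mid S]\le\kappa$.*

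*Proof.* In case (a), $P_G\ge\gamma P_\pi$. Convexity gives $\sum\bar P_\theta^2/P_\pi\le\gamma+(1-\gamma)C\le C$, and the claim follows.

In case (b), condition also on the skills $\theta_1,\dots,\theta_{|S|}$ that generated $S$. Then $G$ is a Dirichlet process with base measure $\alpha\pi+\sum_i\delta_{\theta_i}$. We may write $G=\xi/\xi(\Theta)$, where $\xi$ is a gamma process with this base measure and $\xi(\Theta)\sim\mathrm{Gamma}(\alpha+|S|,1)$ is independent of $G$ (Ferguson, 1973).

Fix $\tau$ and let $X=\int P_\vartheta(\tau)\,\xi(d\vartheta)$. The Laplace transform of the gamma process and concavity of the logarithm give, for $s\ge0$,
$$\mathbb Ee^{-sX}\le\exp\Big(-\alpha\int\log(1+sP_\vartheta(\tau))\,\pi(d\vartheta)\Big)\le(1+sCP_\pi(\tau))^{-\alpha/C}.$$
Integrating over $s$ yields $\mathbb E[1/X]\le1/((\alpha-C)P_\pi(\tau))$. By independence,
$$\mathbb E\frac1{P_G(\tau)}=(\alpha+|S|-1)\,\mathbb E\frac1X\le\frac{2(1+k/\alpha)}{P_\pi(\tau)}.$$
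Multiply by $P_\theta(\tau)^2$, sum over $\tau$, and average over the skills $\theta_i$. ∎

We now embed the algorithm in continuous time. Trials occur at the points of a unit-rate Poisson process with gaps $E_i$, and each stored experience is deleted at rate $1/n$. The memory $S_t$ is a finite Markov chain started at $\emptyset$. For $\tau\in\mathcal X_+$, it adds $\tau$ at rate
$$b(\tau\mid S)=\hat L(\tau\mid S)\,\mathbf 1\{|S|<k\}$$
and removes one copy of $\tau$ at rate $S(\tau)/n$.

For the analysis only, draw $G$ from the posterior $\Pi(\cdot\mid S_t)$. Let $Q_G$ be the law of a multiset on $\mathcal X_+$ with independent Poisson multiplicities of means $nP_G(\tau)$. Define
$$D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S_t\mid G)\,\|\,Q_G\big).$$

**Lemma A.3.** *We have $\displaystyle\frac1{nT}\int_0^TD_t\,dt\le\frac nT+\delta+\frac1n$.*

*Proof.* On all finite multisets of successes, define the measure
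$$m(S)=\frac{n^{|S|}L(S)}{S!}=\int e^{nV(G)}Q_G(S)\,\Pi(dG).$$
It has total mass at most $e^n$, and $m(\emptyset)=1$. By (3),
$$m(S)L(\tau\mid S)=m(S+\tau)\frac{S(\tau)+1}{n}.\tag{4}$$

Let $\mu_t$ be the law of $S_t$, and put $f_t=\mu_t/m$. For $t>0$, the support of $f_t$ is the set $\Omega$ of states reachable from $\emptyset$. This set is finite and closed under deletion. The function
$$\Phi(t)=\sum_{S\in\Omega}\mu_t(S)\log f_t(S)$$
is continuous for $t\ge0$ and differentiable for $t>0$. We have $\Phi(0)=0$, and Jensen's inequality gives $\Phi(t)\ge-\log m(\Omega)\ge-n$.

For $S\in\Omega$ and $\tau\in\mathcal X_+$, abbreviate $a=f_t(S+\tau)/f_t(S)$, $b=b(\tau\mid S)$ and $\ell=L(\tau\mid S)$. The forward equation, with (4) applied to the deletions, gives
$$\Phi'(t)=\sum_{S\in\Omega}\mu_t(S)\sum_{\tau\in\mathcal X_+}(b\log a-\ell a\log a).$$
If $a=0$, then $b=0$ and the summand is read as zero. From $b\log(a\ell/b)\le a\ell-b$ we obtain
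$$b\log a-\ell a\log a\le\Psi(b,\ell)-\ell\,\Psi(a,1),\tag{5}$$
which also holds when $b=0$.

If $|S|<k$, then $\sum_{\tau\in\mathcal X_+}\Psi(b,\ell)\le\delta$, because adding the nonnegative terms for the failures gives the divergence in Assumption 4.2. If $|S|=k$, the sum equals $V(S)\le1$. Storing every trial without a cap would give a Poisson memory size with mean at most $n$. This size dominates $|S_t|$, so Chebyshev's inequality gives $\mathbb P(|S_t|=2n)\le1/n$. Therefore
$$\Phi'(t)\le\delta+\frac1n-I_t,\qquad I_t:=\sum_{S}m(S)\sum_{\tau\in\mathcal X_+}L(\tau\mid S)\Psi(f_t(S+\tau),f_t(S)).$$
Integration gives $\int_0^TI_t\,dt\le n+T(\delta+1/n)$.

It remains to show that $D_t\le nI_t$. The joint law of $(S_t,G)$ is $f_t(S)e^{nV(G)}Q_G(S)\Pi(dG)$. Hence, by Lemma A.1,
$$\begin{aligned}D_t&=\int e^{nV(G)}\,\mathrm{Ent}_{Q_G}(f_t)\,\Pi(dG)\\&\le n\sum_{S,\tau}\Psi(f_t(S+\tau),f_t(S))\int e^{nV(G)}Q_G(S)P_G(\tau)\,\Pi(dG).\end{aligned}$$
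The last integral equals $m(S)L(\tau\mid S)$, so the right side is $nI_t$. ∎

The next lemma converts a bound on $D_t$ into a bound on suboptimality.

**Lemma A.4.** *For every $t>0$ and $\beta\in(0,1/4]$,*
$$V^*-\mathbb EV(S_t)\le4\beta\kappa+\frac{R+\log\frac1{\alpha\beta}+4\alpha\beta+D_t}{n\beta}.$$

*Proof.* Draw $B\sim\mathrm{Beta}(1,\alpha)$ and $\theta\sim\pi$, independently of each other and of $(S_t,G)$. Define
$$y(\tau)=\frac{\bar P_\theta(\tau)}{P_G(\tau)}-1,\qquad\varphi(S)=\sum_{\tau\in S}\log(1+By(\tau)).$$
Under the prior, (1) and (2) show that $(1-B)P_G+B\bar P_\theta=P_G(1+By)$ has the same law as $P_G$. Thus, for every fixed $S$,
$$L(S)=\mathbb E_{G\sim\Pi,B,\theta}\Big[e^{\varphi(S)}\prod_{\tau\in S}P_G(\tau)\Big].$$
Dividing by $L(S)$ gives
$$\mathbb E[e^{\varphi(S_t)}\mid S_t]=1.\tag{6}$$

Let $F$ be the event that $B\in[\beta,2\beta]$ and $\theta\in\Theta^*$. On this interval the density of $B$ is at least $\alpha(1-2\beta)^\alpha\ge\alpha e^{-4\alpha\beta}$. Hence
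$$0\le\Gamma:=\log\frac1{\mathbb P(F)}\le R+\log\frac1{\alpha\beta}+4\alpha\beta.$$
From now on we condition on $F$. This preserves the law of $(S_t,G)$ and the independence of $B$, $\theta$ and $(S_t,G)$. By (6) and Jensen's inequality,
$$\mathbb E\varphi(S_t)\le\Gamma.\tag{7}$$

For a lower bound on the same expectation, fix $(G,B,\theta)$. Since $y\ge-1$ and $B\le1/2$,
$$\frac1{1+By}-1=-By+\frac{B^2y^2}{1+By}\le-By+2B^2y^2.$$
The Poisson generating function therefore gives
$$\begin{aligned}\log\mathbb E_{S\sim Q_G}e^{-\varphi(S)}&=n\sum_{\tau\in\mathcal X_+}P_G(\tau)\Big(\frac1{1+By(\tau)}-1\Big)\\&\le-nB\big(\bar V(\theta)-V(G)\big)+2nB^2\chi^2(\bar P_\theta,P_G).\end{aligned}$$
Apply the variational inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|Q)+\log\mathbb E_Qe^g$ with $\nu=\mathrm{Law}(S_t\mid G)$, $Q=Q_G$ and $g=-\varphi$. Then average over $(G,B,\theta)$. Using $B^2\le2\beta B$, Lemma A.2 and $\mathbb EV(G)=\mathbb EV(S_t)$, we get
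$$\mathbb E\varphi(S_t)\ge n\,\mathbb E[B]\,\big(V^*-\mathbb EV(S_t)-4\beta\kappa\big)-D_t.$$
Combine this with (7). Since $\mathbb E[B]\ge\beta$ and $\Gamma+D_t\ge0$, the lemma follows. ∎

*Proof of Theorem 4.3.* Let $u=\Lambda/n+n/T+\delta$. We may assume $\kappa u\le1/16$, since otherwise the claimed bound exceeds one. Choose $\beta=\sqrt{u/(4\kappa)}$. As $\kappa\ge1$, we have $\beta\le1/8$. Also $\beta\ge2u\ge2/n\ge1/k$, so $R+1+\log(1/(\alpha\beta))\le\Lambda$. Lemmas A.3 and A.4 now give
$$V^*-\frac1T\int_0^T\mathbb EV(S_t)\,dt\le4\beta\kappa+\frac u\beta+\frac{4\alpha}n=4\sqrt{\kappa u}+\frac{8\alpha}k.$$

The expected number of successes up to time $T$ is $\int_0^T\mathbb E\hat L(\mathcal X_+\mid S_t)\,dt$. By Pinsker's inequality, $\hat L(\mathcal X_+\mid S)\ge V(S)-\sqrt{\delta/2}$. The number $N_T$ of trials up to time $T$ is Poisson with mean $T$. Counting only the first $T$ trials therefore loses at most $\mathbb E(N_T-T)_+\le\sqrt T$ successes in expectation. These two corrections add at most $\sqrt{\delta/2}+1/\sqrt T\le2\sqrt{\kappa u}$ to the average suboptimality. ∎

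### A.2 Proof of Proposition 4.4

We may assume $V^*>0$. Put $Z_j=\mathbb E_{G\sim\Pi}V(G)^j$. Since $V(G)=\int\bar V\,dG'$, we have $Z_k=\mathbb E\prod_{i\le k}\bar V(\theta_i)$, where the $\theta_i$ are drawn independently from $G'$. In the Pólya urn representation of these draws, all of them copy the first with probability
$$\prod_{i=1}^{k-1}\frac{i}{i+\alpha}\ge e^{-\alpha(1+\log k)}.$$
Thus $Z_k\ge e^{-R-\alpha(1+\log k)}(V^*)^k$. As $Z_0=1$, some $j<k$ satisfies
$$\frac{Z_{j+1}}{Z_j}\ge Z_k^{1/k}\ge V^*-\frac{R+\alpha(1+\log k)}k.$$
The ratio on the left is the average of $V(S)$ over sequences $S$ of $j$ successes, with weights $L(S)/Z_j$. One of these sequences is the required prompt. ∎

### A.3 Proof of Theorem 4.5

Both lower bounds use a standard coupling. Suppose that each call is answered by first drawing a latent variable from its posterior, and that some latent values are called *marked*. In the *censored run*, every draw is conditioned on being unmarked. Let $h_i$ be the uncensored posterior probability of a mark at the $i$-th prompt of the censored run.

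The probability of any unmarked history in the real run equals its probability in the censored run times $\prod_i(1-h_i)$. So the real run draws a mark with probability $\mathbb E[1-\prod_i(1-h_i)]$, and
$$\max_{i\le q}\mathbb Eh_i\le\mathbb P(\text{the real run draws a mark})\le\sum_{i\le q}\mathbb Eh_i.\tag{8}$$
We include a draw for the output prompt.

**The instance.** Put $K=2\lfloor C/4\rfloor$, $N=\lfloor e^R/2\rfloor$ and $\Delta=6\epsilon$. Then $C/4\le K\le C/2$, $N\ge e^R/4$ and $\log N\ge R/2$. States are uniform on $[d]$. There are $K$ actions, of which a fixed half have reward one and the others reward zero.

Skill $0$ acts uniformly and has prior mass $1/2$. Each skill $j\in[N]$ has mass $1/(2N)$ and plays according to a table $g_j:[d]\to[K]$. The zero-shot model gives every action probability at least $1/(2K)$, so $\{N\}$ is an $(R,C)$-target.

All table entries are drawn independently. Under the *null* law they are uniform. The *planted* law differs only in $g_N$. Each of its entries equals a given rewarded action with probability $(1+2\Delta)/K$, and a given unrewarded action with probability $(1-2\Delta)/K$. Take $d$ large enough that the event
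$$\mathcal E=\Big\{V(N)\ge\tfrac12+\tfrac{7\Delta}8\ \text{ and }\ V(j)\le\tfrac12+\tfrac\Delta8\text{ for all }j<N\Big\}$$
has planted probability at least $1/2$.

**Marks are rare under the null law.** Consider a prompt $S$ with state–action pairs $(s_l,a_l)$. A call can be answered by drawing skill labels $z=(z_1,\dots,z_{|S|+1})$ with probability proportional to
$$w(z)\prod_{l\le|S|}p_{z_l}(a_l\mid s_l)$$
and letting skill $z_{|S|+1}$ act. Here $p_j$ is the policy of skill $j$, and $w$ is the prior law of the labels. The law $w$ does not depend on the tables and is invariant under permutations of $[N]$.

Call $z$ marked if it contains $N$. The all-zero vector has positive weight, so the censored run is well defined. That run and the tables $g_1,\dots,g_{N-1}$ are jointly independent of $g_N$.

Under the null law, the real run is symmetric in the labels of $[N]$, and it draws at most $q(k+1)$ labels. By the left inequality in (8),
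$$\mathbb E_{\rm null}h_i\le\frac{q(k+1)}N.\tag{9}$$

**A short prompt barely distinguishes the two laws.** Fix the censored run and the other tables. Then $h_i$ depends on $g_N$ only through the indicators $\mathbf 1\{g_N(s)=a\}$ for pairs $(s,a)$ in the $i$-th prompt.

Suppose that a state occurs in this prompt with $j$ distinct actions. The indicators reveal which of these actions equals $g_N(s)$, if any. If $j\le K/2$, the $\chi^2$-divergence of the planted law of this outcome from its null law is at most
$$\frac{4\Delta^2j}K+\frac{(2\Delta j/K)^2}{1-j/K}\le\frac{8\Delta^2j}K.$$
If $j>K/2$, it is at most the divergence for the whole entry, which is $4\Delta^2\le8\Delta^2j/K$.

Entries at different states are independent, and the values of $j$ sum to at most $k$. The likelihood ratio of all the indicators thus has null second moment at most $\exp(8\Delta^2k/K)$. This is at most $N^{1/2}$, because
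$$\frac{16\Delta^2k}K\le\frac{2304}{5000}R\le\log N.$$
By the Cauchy–Schwarz inequality, $h_i^2\le h_i$ and (9),
$$\mathbb E_{\rm planted}h_i\le N^{1/4}\sqrt{q(k+1)/N}.$$
Since $q(k+1)\le e^{R/6}/6\le N^{1/6}/4$, the right inequality in (8) bounds the planted probability of a mark by $(q(k+1))^{3/2}N^{-1/4}\le1/8$.

**The output is suboptimal.** Let $x=\mathbb E[G'(\{N\})\mid\hat S]$ be the model's posterior weight on skill $N$. The last label drawn for $\hat S$ equals $N$ with probability at least $(1-\gamma)x\ge x/2$. Hence $\mathbb E_{\rm planted}x\le1/4$. As $\mathcal E$ has probability at least $1/2$, there are fixed tables in $\mathcal E$ for which $\mathbb Ex\le1/2$. For these tables,
$$V^*-V(\hat S)=(1-\gamma)\big(V(N)-\mathbb E[V(G')\mid\hat S]\big)\ge\frac12(1-x)\frac{3\Delta}4.$$
The expectation is at least $3\Delta/16=9\epsilon/8>\epsilon$. ∎

### A.4 Proof of Theorem 4.6

**The instance.** The hypothesis implies $R\ge96\log2000$. Let $K=512$, $d=\lfloor R/8\rfloor$ and $\eta=2e^{-R}$. States are uniform on $[d]$. Actions are residues modulo $K$, and exactly the even ones are rewarded.

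Draw a table $g$ whose entries are independent uniform even residues. The prior spreads mass $\eta$ uniformly over the $K$ deterministic *shifts* $g+c$. It spreads the remaining mass uniformly over the *decoys*, which are all policies that are deterministic on at most $d/4$ states and uniform on the others. There are at most $(K+1)^d$ decoys, and each has value at most $5/8$.

Both families are closed under shifting the actions, so the zero-shot policy is uniform for every $g$. The even shifts have value one and form an $(R,K)$-target.

Since $\alpha=0$, a call draws a single skill $\theta$ from the posterior and acts according to $\bar P_\theta$. We mark the shifts. The uniform decoy has positive likelihood on every prompt, so the censored run is well defined. It is also independent of $g$.

**Every fixed prompt favors a decoy.** Fix a prompt. At a given state, let $w_a$ count the occurrences of action $a$, and let $W=\sum_aw_a$. Relative to the uniform policy, a skill that plays $a$ at this state has likelihood factor
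$$(\gamma+(1-\gamma)K)^{w_a}\gamma^{W-w_a}\le K^{w_a}2^{-(W-w_a)}=2^{10w_a-W},$$
where $0^0=1$. Call $a$ *heavy* if $w_a>W/10$. Each state has fewer than ten heavy actions, and the factor of every other action is at most one.

For a fixed $c$, the events that $g(s)+c$ is heavy are independent over $s$. Each has probability at most $10/256<1/25$. By Hoeffding's inequality and a union bound, with probability at least $1-Ke^{-d/12}$ every shift is heavy on at most $d/4$ states.

On this event, each shift has likelihood at most that of the decoy that copies it on its heavy states and is uniform elsewhere. The posterior mass of the shifts is then at most
$$\frac\eta{1-\eta}(K+1)^d\le4e^{-d}.$$
Thus $\mathbb Eh_i\le516e^{-d/12}$ for every $i$.

**The output is suboptimal.** By (8), the real run draws a mark with probability at most $516qe^{-d/12}\le1/3$. So for some fixed $g$, the posterior mass $h$ of the shifts given $\hat S$ has expectation at most $1/3$. Then
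$$V^*-\mathbb EV(\hat S)\ge(1-\gamma)(1-\mathbb Eh)\cdot\frac38\ge\frac18.\qquad∎$$

### A.5 Proof of Proposition 4.7

Take one state and two actions, with success probabilities $1/2+\epsilon$ and $1/2$. Give each of the two deterministic skills prior mass $1/2$. The better skill is a $(\log2,2)$-target.

Let $x_j$ be the fraction of the first $j$ successes that used the better action, with $x_0=1/2$. After the $j$-th success, and averaging over the sampled prompt, the agent plays the better action with probability
$$p_j=\frac{\alpha/2+kx_j}{\alpha+k}.$$
The next success uses this action with probability $p_j(1+2\epsilon)/(1+2\epsilon p_j)\le p_j+\epsilon/2$.

Put $e_j=(\mathbb Ex_j-1/2)_+$. Then $\mathbb Ep_j\le1/2+e_j$, and so $e_{j+1}\le e_j+\epsilon/(2(j+1))$. In the stated range of $j$, this gives $e_j\le\epsilon(1+\log j)/2\le1/4$. The expected suboptimality is $\epsilon(1-\mathbb Ep_j)\ge\epsilon/4$. ∎
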